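# The Minimax Cost of the Horizon in Continuous-Time Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for continuous-time reinforcement learning (CTRL) based on the distributional Eluder dimension of the drift class grow exponentially with the horizon $T$. We determine how far they can be improved. Let the state have dimension $d$, let the closed-loop drift have one-sided Lipschitz constant $a$, and let the scalar diffusion coefficient be $\sigma$-Lipschitz. For classes of polynomial size and Eluder dimension $D$, the minimax suboptimality gap after $N$ measurements is
$$\inf_{0<p\le1}\,(D/N)^{p/2}\,e^{T\Lambda(p)_+},\qquad \Lambda(p)=p\Big(a+\frac{\sigma^2}{2}(d+p-2)_+\Big),$$
up to factors polynomial in $T$ and $\log N$. The lower bound holds even if the learner sees entire trajectories. It follows that constant accuracy takes $e^{2\lambda T+o(T)}$ measurements whenever $\lambda=a+(d-2)_+\sigma^2/2$ is positive. For non-expansive drifts ($a=0$), the cost is polynomial in dimension one, $\exp(\tilde\Theta(\sqrt T))$ in dimension two, and exponential from dimension three on. We also find the minimax rate when the noise is bounded away from zero.

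## 1 Introduction

In CTRL, an agent learns to control a stochastic differential equation (SDE) from measurements along its trajectories. Zhao et al. (2025a) gave a theory of this problem for general function classes. Their optimistic algorithm, $\mathrm{PURE}_{\rm base}$, takes one measurement per episode. Up to polynomial factors, its suboptimality gap is $\sqrt{e^{KT}d_{\mathcal F}/N}$, where $d_{\mathcal F}$ is a distributional Eluder dimension and $K$ depends on Lipschitz constants.

The factor $e^{KT}$ comes from Grönwall's inequality, and those authors list it as the first limitation of their work. An unstable system does not by itself show that the factor is needed. In their model, the same coefficient drives the measurement noise and the process noise. Strong noise masks small drift errors, while weak noise makes the drift easy to measure. We therefore ask:

> *Must every algorithm pay exponentially in the horizon, and if so, with what exponent?*

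A bound of this form also says nothing until $N$ exceeds $e^{KT}$. This raises a second question:

> *What accuracy is achievable before the $N^{-1/2}$ rate sets in?*

We answer both with matching bounds. Our contributions are the following.

1. We prove a lower bound for all algorithms. It holds with known rewards, Eluder dimension 3 at every scale, arbitrary resets and full trajectory observation. A new analysis shows that $\mathrm{PURE}_{\rm base}$ matches it.

2. We derive the resulting phase transitions. The best constant $K$ is $(2a+(d-1)\sigma^2)_+$, but for $d\ge2$ learning can begin exponentially earlier than $e^{KT}$. Even with strictly contractive drifts, the cost of accuracy $\epsilon$ can be $\epsilon^{-k}$ for any $k>2$.

3. We extend both bounds to diffusion coefficients bounded below by $g_0>0$. The resulting rate can be smaller than both the Grönwall bound and the Girsanov bound.

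## 2 Related Works

**Horizon Dependence in CTRL.** Exponential factors appear in the bounds of Treven et al. (2023) and Zhao et al. (2025a). Zhao et al. (2025b) avoid them by using a different complexity measure, an Eluder dimension of Hellinger distances between transition laws. Non-degenerate noise is exploited by Kakade et al. (2020) in discrete time and by Mou (2026) in continuous time.

On the negative side, Maran et al. (2024) prove an exponential lower bound for nonparametric Lipschitz MDPs, with no constraint on the Eluder dimension. Blanchet et al. (2026) show that the exponential factor in their residual-to-regret inequality is sharp, and they note that this is not a minimax lower bound. We know of no earlier lower bound on the horizon cost for classes of bounded distributional Eluder dimension in this model.

**Sensitivity of Stochastic Flows.** Our $\Lambda$ is a worst-case moment Lyapunov exponent in the sense of Arnold (1984). Applying Itô's formula to powers of the distance between two solutions is classical; see Scheutzow (2009) and Hutzenthaler and Jentzen (2020). Power laws set by the positive root of a moment exponent go back to Kesten (1973). Wang et al. (2023) relate Lyapunov exponents to the Hölder regularity of value functions, and Birrell (2026) bounds the sensitivity of non-degenerate SDEs. Our contribution is to show that these exponents determine the minimax rate of learning.

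## 3 Preliminaries

**Diffusion SDE.** We use the model of Zhao et al. (2025a). The state $x_t\in\mathbb R^d$ follows
$$dx_t=f^*(x_t,u_t)\,dt+g(x_t,u_t)\,dw_t,\qquad u_t=\pi(x_t),\quad x_0\sim q.$$
Here $w$ is a $d$-dimensional Wiener process and $g$ is a known scalar function. The drift $f^*$ and the reward $b^*$ lie in known classes $\mathcal F$ and $\mathcal R$, which we take to be finite.

Write $R(f,b,\pi,q)=\mathbb E\int_0^Tb(x_t,u_t)\,dt$ for the return under drift $f$. The learner outputs a pair in a given set $\Pi\times\mathcal Q$. Its *gap* is the amount by which its true return falls short of the best pair's. Maxima over $\Pi\times\mathcal Q$ are assumed to be attained.

**Measurement Model.** A measurement at $z=(x,u)$ returns $z$ together with
$$y\sim\mathcal N\big(f^*(z),\,g(z)^2I/\Delta\big),\qquad r\sim\mathcal N(b^*(z),1).$$
Under *standard access*, the learner runs at most $N$ episodes and takes $N$ measurements along them.

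Our lower bounds allow *strong access*. In each of $N$ episodes, the learner picks a policy in $\Pi$ and any initial state, and it sees the whole trajectory. It also takes $N$ measurements at adaptively chosen points $z$, visited or not.

**Distributional Eluder Dimension.** Let $\mu_{\pi,q}$ be the law of $(x_t,u_t)$ under $f^*$ with $t\sim\mathrm{Unif}[0,T]$. Following Jin et al. (2021), $d_{\mathcal F,\epsilon}$ is the largest $n$ for which there are $\epsilon'\ge\epsilon$, such laws $\mu_1,\dots,\mu_n$, and functions $h_1,\dots,h_n\in\{|f-f^*|^2:f\in\mathcal F\}$ with
$$\sum_{i<k}\mathbb E_{\mu_i}h_k\le\epsilon'<\mathbb E_{\mu_k}h_k\qquad\text{for all }k\le n.\tag{1}$$
We define $d_{\mathcal R,\epsilon}$ in the same way from $(b-b^*)^2$.

## 4 The Minimax Rate of CTRL with General Function Approximation

We first recall $\mathrm{PURE}_{\rm base}$. In episode $n$ it does the following.

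1. It forms the set $\mathcal F_n$ of drifts whose squared loss on past measurements is within $\beta_{\mathcal F}$ of the minimum. It forms $\mathcal R_n$ likewise, with radius $\beta_{\mathcal R}$.
2. It picks $(f_n,b_n,\pi_n,q_n)$ maximizing $R$ over $\mathcal F_n\times\mathcal R_n\times\Pi\times\mathcal Q$.
3. It runs $(\pi_n,q_n)$ and measures at one uniformly random time.

The output is $(\pi_n,q_n)$ for a uniformly random $n\le N$.

We state our conditions on closed-loop maps such as $f^\pi(x)=f(x,\pi(x))$.

**Assumption 4.1.** There are $a\in\mathbb R$ and $\sigma,L,\bar g>0$ such that, for all $f,f'\in\mathcal F$, $b\in\mathcal R$ and $\pi\in\Pi$:

- $0\le b\le1$, $|f-f'|\le2$ and $|g|\le\bar g$;
- $f^\pi$ is Lipschitz, and $\langle x-x',f^\pi(x)-f^\pi(x')\rangle\le a|x-x'|^2$ for all $x,x'$;
- $g^\pi$ is $\sigma$-Lipschitz and $b^\pi$ is $L$-Lipschitz.

Zhao et al. (2025a) assume $|f|\le1$, bounded $g$, and Lipschitz constants $L_f,L_g,L_b,L_\pi$. Their conditions imply ours with
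$$(a,\sigma,L)=(1+L_\pi)\,(L_f,L_g,L_b).\tag{2}$$
Ours also cover dissipative drifts, for which $a\le0$.

Throughout, $c$, $C$ and $T_0$ are positive constants depending only on $(d,a,\sigma,L,\bar g,\Delta)$. We assume $T\ge T_0$ and write $\Gamma=T+\log N$.

**Definition 4.2.** For $p\in[0,1]$ and $\eta\ge0$, let
$$\Lambda(p)=p\Big(a+\frac{\sigma^2}2(d+p-2)_+\Big),\qquad \lambda=a+\frac{\sigma^2}2(d-2)_+,\qquad \Phi_T(\eta)=\inf_{0<p\le1}\eta^pe^{T\Lambda(p)_+}.$$

The function $\Phi_T$ measures how much a drift error of size $\eta$ can change the return. It has a closed form, derived in Appendix A.

**Proposition 4.3.** *The function $\Phi_T$ is concave and nondecreasing, $\Phi_T(\eta)/\eta$ is nonincreasing, and $\min\{1,\eta\}\le\Phi_T(\eta)\le1$.*

*If $d=1$ or $\Lambda(1)\le0$, then $\Phi_T(\eta)=\min\{1,\eta e^{T\Lambda(1)_+}\}$. Otherwise, with $H=\log(1/\eta)\ge0$ and $p_0=(-2\lambda/\sigma^2)_+$,*
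$$\Phi_T(\eta)=\begin{cases}\eta^{p_0},& H\le|\lambda|T,\\[2pt] \exp\big(-(H-\lambda T)^2/(2\sigma^2T)\big),&|\lambda|T\le H\le(\lambda+\sigma^2)T,\\[2pt] \eta\,e^{T\Lambda(1)},&H\ge(\lambda+\sigma^2)T.\end{cases}$$

**Theorem 4.4 (Upper bound).** *Let Assumption 4.1 hold, and let $d_{\mathcal F},d_{\mathcal R}\ge1$ bound the Eluder dimensions at scale $1/N$. Set*
$$\beta_{\mathcal F}=(2+4\bar g^2/\Delta)\log(2|\mathcal F|/\delta),\qquad\beta_{\mathcal R}=6\log(2|\mathcal R|/\delta).$$
*With probability at least $1-\delta$, the average gap of the pairs played by $\mathrm{PURE}_{\rm base}$ is at most*
$$CT^2\,\Phi_T\bigg(\sqrt{\frac{d_{\mathcal F}\beta_{\mathcal F}\log(4N)}N}\bigg)+CT\sqrt{\frac{d_{\mathcal R}\beta_{\mathcal R}\log(4N)}N}.$$

Our main result is the converse. Let $\chi(y)=y/\sqrt{\log(e/y)}$, which is increasing on $(0,1]$.

**Theorem 4.5 (Lower bound).** *Let $3\le D\le N$. There is a problem satisfying Assumption 4.1 with the following properties.*

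- *The reward is known, $|\mathcal Q|=1$, and $|\Pi|=|\mathcal F|\le(NT)^3$.*
- *We have $d_{\mathcal F,\epsilon}\le D$ for every $\epsilon>0$ and every choice of $f^*\in\mathcal F$.*
- *For every learner with strong access, there is $f^*\in\mathcal F$ under which, with probability at least $1/2$, the gap is at least*
$$c\,\chi\Big(\Phi_T\big(\Gamma^{-2}\sqrt{D/N}\big)\Big).$$

*If $a>0$, the problem can be taken to satisfy the original conditions of Zhao et al. (2025a), with any constants obeying (2).*

To combine the two theorems, consider all problems satisfying Assumption 4.1 with known reward, $|\mathcal F|\le(NT)^3$, and $d_{\mathcal F,1/N}\le D$ for every $f^*$. Let $\mathrm{Gap}(N,T,D)$ be the supremum of their minimax expected gaps. Let $N(\epsilon,T)$ be the least $N\ge3$ with $\mathrm{Gap}(N,T,3)\le\epsilon$.

**Corollary 4.6.** *Under either access model, for $3\le D\le N$,*
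$$c\,\Gamma^{-3}\,\Phi_T\big(\sqrt{D/N}\big)\le\mathrm{Gap}(N,T,D)\le C\,\Gamma^{3}\,\Phi_T\big(\sqrt{D/N}\big).\tag{3}$$
*Moreover:*

*(i) A bound $\mathrm{Gap}\le\Gamma^{O(1)}\sqrt{e^{KT}D/N}$ holds for all $N,T,D$ if and only if*
$$K\ge K^*:=\big(2a+(d-1)\sigma^2\big)_+.$$

*(ii) For a sufficiently small fixed $\epsilon$, as $T\to\infty$:*

| Regime | $N(\epsilon,T)$ |
|---|---|
| $\lambda>0$ | $\exp\big(2\lambda T+O(\sqrt{T\log T})\big)$ |
| $\lambda=0$ and $d\ge2$ | between $\exp(\sqrt T)$ and $\exp(C\sqrt{T\log T})$ |
| $\lambda<0$, or $\lambda=0$ and $d=1$ | at most polynomial in $T$ |

*(iii) If $d\ge2$ and $-\sigma^2/2<\lambda<0$, then for $T=\log^2(1/\epsilon)$ and $\epsilon\to0$,*
$$N(\epsilon,T)=\epsilon^{-\sigma^2/|\lambda|+o(1)}.$$

**Remark 4.7.** In the notation of (2), the main theorem of Zhao et al. (2025a) states $K=1+\sigma^2+2a^2$, while their appendix states $K=1+d\sigma^2+2a^2$. Part (i) shows that the factor $d$ cannot be dropped. For example, $d=3$, $a=1/2$ and $\sigma=1$ give $K^*=3$, whereas the dimension-free value is $5/2$. The appendix value exceeds $K^*$ by at least $\sigma^2+1/2$.

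**Remark 4.8.** The role of the dimension is visible in $dx_t=\sigma|x_t|\,dw_t$. Here $\log|x_t|$ is a Brownian motion with drift $(d-2)\sigma^2/2$. The noise thus amplifies typical small errors exponentially in exactly the dimensions where Brownian motion is transient.

### 4.1 Proof Sketch

Complete proofs are in Appendices B and C.

1. **Fractional moments.** Bounded Lipschitz rewards are $p$-Hölder for every $p\le1$. So it suffices to control a $p$-th moment of the trajectory error. That moment grows at rate at most $\Lambda(p)_+$.

2. **A hidden key.** In the hard instance, each policy applies a constant control, which we call a key. The drift contains a tiny inward push, the *brake*, which only the correct key releases. Near the origin the radius is a geometric Brownian motion. It amplifies a brake of size $\zeta$ into a gap of about $\Phi_T(\zeta)$.

3. **A small Eluder dimension.** A search among many keys would normally have a large Eluder dimension. We therefore give each model a weak *signature* in a region of strong noise. All keys in the same group expose the signature, and its squared size dominates the brake's. Each group then contributes at most two terms to (1).

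4. **Indistinguishability.** The signature is too weak to read with $N$ samples. The brake may be easy to detect, but only by trying the correct key, and there are far more than $N$ keys.

## 5 The Minimax Rate under Non-Degenerate Noise

The instance behind Theorem 4.5 has $g(0)=0$. If instead $|g|\ge g_0>0$, the Girsanov and Pinsker inequalities bound the effect of a drift error $\eta$ by $CT^{3/2}\eta/g_0$. The correct rate turns out to be
$$\Psi_T(\eta)=\frac{\eta}{\eta+g_0}\,\Phi_T(\eta+g_0).$$

**Theorem 5.1.** *Add the condition $|g|\ge g_0$ to Assumption 4.1.*

- *For $0<g_0\le1$, Theorem 4.4 holds with $\Psi_T$ in place of $\Phi_T$.*
- *For $0<g_0\le1/T$, Theorem 4.5 holds with the lower bound $c\,\Gamma^{-4}\,\Psi_T(\sqrt{D/N})$.*

The proof is in Appendix D. If $\lambda>0$ and $g_0\ge e^{-\lambda T}$, then $\Psi_T(\eta)=\eta/(\eta+g_0)$. So the factor $g_0^{-2}$ in the sample complexity is unavoidable, even though weaker noise makes measurements more accurate.

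In the regime of Corollary 4.6(iii), with $g_0\ge e^{-|\lambda|T}$ and $\eta\le g_0$, the rate is of order $\eta\,g_0^{p_0-1}$. This improves on both $\eta/g_0$ and $\eta^{p_0}$.

## 6 Conclusion and Limitations

**Conclusion.** For classes of bounded distributional Eluder dimension, the exponential horizon cost in CTRL is intrinsic. The minimax rate is set by a moment Lyapunov exponent, and $\mathrm{PURE}_{\rm base}$ attains it. Resets, full trajectories and adaptive measurement times gain at most a factor polynomial in $T$ and $\log N$.

**Limitations.** We have not determined the polynomial factors in (3), or the optimal dependence on $\log|\mathcal F|$. Our lower bounds concern learners that run and output policies in $\Pi$. They use the distributional nature of the Eluder dimension, so they do not cover linear classes or classes of small pointwise Eluder dimension. The formula for $\Lambda$ is specific to scalar diffusion coefficients.

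## A Proof of Proposition 4.3 and Corollary 4.6

### A.1 Proof of Proposition 4.3

Concavity and the two monotonicity properties hold for each $\eta\mapsto\eta^p$ and pass to the infimum. The bounds follow from $\eta^p\ge\min\{1,\eta\}$ and from letting $p\downarrow0$.

For the closed form, we minimize $-pH+T\Lambda(p)_+$ over $[0,1]$. If $d=1$ or $\Lambda(1)\le0$, this function is linear in $p$, so the minimum is at an endpoint.

Otherwise $\Lambda(p)=p\lambda+p^2\sigma^2/2$, which is nonpositive on $[0,p_0]$ and positive on $(p_0,1]$. The objective is nonincreasing on $[0,p_0]$ and quadratic on $[p_0,1]$. A minimizer is therefore $(H/T-\lambda)/\sigma^2$, clipped to $[p_0,1]$. Since $\lambda+\sigma^2p_0=|\lambda|$, this gives the three cases. ∎

### A.2 Proof of Corollary 4.6

For the upper bound in (3), apply Theorem 4.4 with $\delta=1/N$, and use $\Phi_T(k\eta)\le k\Phi_T(\eta)$ for $k\ge1$. The reward term and the failure event are absorbed because $\Phi_T(\sqrt{D/N})\ge N^{-1/2}$. The lower bound follows from Theorem 4.5 in the same way, since the logarithm in $\chi$ is at most $C\Gamma$.

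(i) Sufficiency follows by taking $p=1$. For necessity, take $D=3$ and $N=\lceil e^{AT}\rceil$ with $A$ a large constant. Then $\Gamma=O(T)$, and Proposition 4.3 gives $\Phi_T(\sqrt{D/N})=\sqrt{e^{K^*T}D/N}$. Let $T\to\infty$.

(ii) If $\lambda>0$ and $N\le e^{2\lambda T}/T^5$, the argument of $\Phi_T$ in Theorem 4.5 is at least $e^{-\lambda T}$. There $\Phi_T=1$. If $\lambda=0$, $d\ge2$ and $N\le e^{\sqrt T}$, the argument is at least $e^{-\sqrt T}$. There $\Phi_T\ge e^{-1/(2\sigma^2)}$. In both cases $\mathrm{Gap}\ge c$.

Conversely, for $\lambda\ge0$ take
$$N=\big\lceil3\exp\big(2\lambda T+(8+\sigma^2)\sqrt{T\log T}\big)\big\rceil,\qquad p=\sqrt{(\log T)/T}.$$
Since $\Lambda(p)_+\le p\lambda+p^2\sigma^2/2$, we get $\Phi_T(\sqrt{3/N})\le T^{-4}$, and hence $\mathrm{Gap}\le C/T$. In the last row of the table, $\Lambda(p)\le0$ for some fixed $p>0$, so $\mathrm{Gap}\le C\Gamma^3N^{-p/2}$.

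(iii) For small $\epsilon$ and all $N\le\epsilon^{-3/p_0}$, the first case of Proposition 4.3 applies and $\Gamma=\epsilon^{o(1)}$. Thus $\mathrm{Gap}=N^{-p_0/2}\epsilon^{o(1)}$ uniformly in this range. Finally, $2/p_0=\sigma^2/|\lambda|$. ∎

## B Proof of Theorem 4.4

Fix a policy and drop the superscript $\pi$.

**Lemma B.1.** *Let $\hat x$ and $x$ have drifts $f$ and $f^*$ and be driven by the same Wiener process. Put $\xi_t=\hat x_t-x_t$, with $\xi_0$ deterministic, and $e_t=(f-f^*)(x_t)$. For $p\in(0,1]$ and $\varrho>0$,*
$$\mathbb E|\xi_t|^p\le e^{t\Lambda(p)_+}\Big[(\varrho^2+|\xi_0|^2)^{p/2}+\sigma^2t\varrho^p+\varrho^{p-1}\int_0^t\mathbb E|e_v|\,dv\Big].$$

*Proof.* Let $S=\varrho^2+|\xi|^2$, $V=S^{p/2}$ and $\vartheta=|\xi|^2/S\in[0,1]$. By Itô's formula and Assumption 4.1, the drift of $V$ is at most
$$pS^{p/2-1}\Big[a|\xi|^2+|\xi||e|+\tfrac12\big(g(\hat x)-g(x)\big)^2\big(d+(p-2)\vartheta\big)\Big].$$
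We have $(g(\hat x)-g(x))^2\le\sigma^2|\xi|^2$ and
$$d+(p-2)\vartheta\le(d+p-2)_++2(1-\vartheta).$$
Also $(1-\vartheta)V\le\varrho^p$ and $S^{p/2-1}|\xi|\le\varrho^{p-1}$. So the drift is at most
$$\Lambda(p)_+V+\sigma^2\varrho^p+\varrho^{p-1}|e|.$$
The stochastic integral has a bounded integrand and hence mean zero. Grönwall's inequality and $|\xi|^p\le V$ finish the proof. ∎

Let $\eta^2=\mathbb E_{\mu_{\pi,q}}|f-f^*|^2$, so that $\int_0^T\mathbb E|e_v|\,dv\le T\eta$. Apply the lemma with $\xi_0=0$ and $\varrho\downarrow\eta$. Since $|b(\hat x)-b(x)|\le\min\{1,L|\xi|\}\le C|\xi|^p$, integrating in time and optimizing over $p$ gives
$$|R(f,b,\pi,q)-R(f^*,b,\pi,q)|\le CT^2\,\Phi_T(\eta).\tag{4}$$

The remaining steps are the usual optimism argument. Write $\mu_n=\mu_{\pi_n,q_n}$.

**Lemma B.2.** *With probability at least $1-\delta$, for all $n$ we have $f^*\in\mathcal F_n$, $b^*\in\mathcal R_n$, and*
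$$\sum_{i<n}\mathbb E_{\mu_i}|f_n-f^*|^2\le8\beta_{\mathcal F},\qquad\sum_{i<n}\mathbb E_{\mu_i}(b_n-b^*)^2\le8\beta_{\mathcal R}.$$

*Proof.* Fix $f$. Let $h=|f-f^*|^2\le4$, $\gamma=(2+4\bar g^2/\Delta)^{-1}$ and $X_i=|f(z_i)-y_i|^2-|f^*(z_i)-y_i|^2$. Given the past and $z_i$, the Gaussian moment generating function yields
$$\mathbb E e^{-\gamma X_i}\le e^{-\gamma h(z_i)/2}\le1-\gamma h(z_i)/4.$$
Hence $\exp\big(\gamma\sum_{i<n}(\frac14\mathbb E_{\mu_i}h-X_i)\big)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,
$$\sum_{i<n}X_i\ge\tfrac14\sum_{i<n}\mathbb E_{\mu_i}h-\beta_{\mathcal F}\qquad\text{for all }n\text{ and }f.$$
This gives $f^*\in\mathcal F_n$. For $f\in\mathcal F_n$ the left side is at most $\beta_{\mathcal F}$, which gives the stated bound. The same argument with $\gamma=1/6$ handles the rewards. ∎

*Proof of Theorem 4.4.* Work on the event of Lemma B.2. Put $A_n=\mathbb E_{\mu_n}|f_n-f^*|^2$ and $B_n=\mathbb E_{\mu_n}(b_n-b^*)^2$. By optimism and (4), the gap in episode $n$ is at most
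$$R(f_n,b_n,\pi_n,q_n)-R(f^*,b^*,\pi_n,q_n)\le CT^2\Phi_T(\sqrt{A_n})+T\sqrt{B_n}.$$
Lemma E.1 gives $\sum_nA_n\le Cd_{\mathcal F}\beta_{\mathcal F}\log(4N)$, and likewise for $B_n$. Average over $n$ and apply Jensen's inequality with Proposition 4.3. ∎

## C Proof of Theorem 4.5

We build the instance with a noise floor $g_0\in[0,1/T]$, so that it also serves Theorem 5.1. Theorem 4.5 uses $g_0=0$.

### C.1 The Instance

**Base dynamics.** Set $r_*=\min\{1,\,1/L,\,\bar g/\sigma,\,1/(2|a|+2)\}$. Let $s=\sigma$ if $d\ge2$, and $s=\sigma/\sqrt T$ if $d=1$.

- If $a>0$, let $\alpha=\kappa=a$ and $\phi(r)=\alpha\min\{r,r_*\}$.
- If $a\le0$, let $\alpha=a-1/T$, $\kappa=1$ and $\phi(r)=\alpha r$.

The diffusion coefficient and the reward depend only on $r=|x|$:
$$g=\min\{\bar g,\max\{g_0,sr\}\},\qquad b^*=\min\{1,Lr\}.$$

**Keys.** Let
$$D'=\lfloor(D-1)/2\rfloor\ge D/4,\qquad M=\max\{4,\lceil16N(T+\Delta)\kappa^2/s^2\rceil\},\qquad \ell=8\lceil\log_2M\rceil.$$
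Then $M\le CNT^2$ and $\ell\le C\Gamma$. By Lemma E.2, there is a set $\Omega\subset\{0,1\}^\ell$ of $M$ words whose weights and pairwise Hamming distances are all at least $\ell/8$.

The control set is $\mathcal U=[D']\times\Omega$, and $\Pi$ consists of the constant policies. We write $\omega(u)$ for the word of a key $u$. Two keys are in the same *group*, written $u\sim u'$, if their first coordinates agree.

**Signatures.** For $m\in[\ell]$ and $\omega\in\Omega$, let
$$r_m=\bar g/s+4m,\qquad\psi_\omega(r)=\sum_{m=1}^{\ell}\omega_m\min\{1,(2-|r-r_m|)_+\}.$$
The function $\psi_\omega$ is 1-Lipschitz with values in $[0,1]$. It equals $\omega_m$ on the shell $I_m=\{|r-r_m|\le1\}$. On its support, $r>r_*$ and $g=\bar g$.

**Drift class.** With a constant $c_1\le1$ to be fixed in Lemma C.2, put
$$\theta=T^{-1}\sqrt{D/N},\qquad\zeta=c_1\Gamma^{-2}\sqrt{D/N},\qquad\rho=\max\{\zeta,16g_0/s\}.$$
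For $T\ge T_0$ we have $\rho\le r_*/8$ and $g_0\le\bar g$. For each $j\in\mathcal U$, define $f_j(x,u)=\varphi_{j,u}(|x|)\,x/|x|$ and $f_j(0,u)=0$, where
$$\varphi_{j,u}(r)=\phi(r)-\mathbf 1\{u\ne j\}\,\kappa\zeta\min\{1,r/\rho\}+\mathbf 1\{u\sim j\}\,\theta\,\psi_{\omega(j)}(r).\tag{5}$$
The second term is the brake and the third is the signature. Let $\mathcal F=\{f_j:j\in\mathcal U\}$, so that $|\mathcal F|=D'M\le(NT)^3$.

Fix a unit vector $\mathbf e$. The initial law $q$ puts mass $1/2$ on $\rho\mathbf e$ and mass $1/(2\ell)$ on each $r_m\mathbf e$.

**Lemma C.1.** *The instance satisfies Assumption 4.1. If $a>0$, an equivalent instance satisfies the original conditions with any constants obeying (2).*

*Proof.* Almost everywhere, the Jacobian of $\varphi(|x|)x/|x|$ is symmetric, with eigenvalues among $\varphi'(r)$ and $\varphi(r)/r$. Since $\varphi(0)=0$, the latter is an average of $\varphi'$.

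If $a\le0$, then $\varphi_{j,u}'$ is bounded and at most $\alpha+\theta\le a$. If $a>0$, then $|\varphi_{j,u}'|\le a$ and $|\varphi_{j,u}|\le ar_*+\theta\le1$. The remaining conditions are immediate.

For the second claim, place the keys on a line at mutual distance at least $2/L_f$. Use controls $(v,u)\in\mathbb R^d\times\mathcal U$ and policies $x\mapsto(L_\pi x,u)$. Evaluate $f_j$, $g$ and $b^*$ at $(x+v)/(1+L_\pi)$ in place of $x$.

For a fixed key, these functions have Lipschitz constants $L_f,L_g,L_b$ with respect to $|x-x'|+|v-v'|$. Across different keys, the values of $f_j$ differ by at most $2\le L_f|u-u'|$, and $g$ and $b^*$ do not depend on the key. The closed-loop systems and the available measurements are unchanged. ∎

### C.2 The Eluder Dimension

**Lemma C.2.** *If $c_1$ is small enough, then $d_{\mathcal F,\epsilon}\le D$ for every $\epsilon>0$ and every $f^*=f_j$.*

*Proof.* Let $\mu_u$ be the law $\mu_{\pi,q}$ for the key $u$. We first show that it charges every shell.

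Start at $r_m\mathbf e$, and let $\tau$ be the exit time from the unit ball around that point. Before $\tau$, the drift has norm at most $C\Gamma$. So at a time $t=c/\Gamma$,
$$\mathbb P(\tau\le t)\le\mathbb E|x_{t\wedge\tau}-x_0|^2\le C\Gamma^2t^2+2d\bar g^2t\le\tfrac12.$$
Hence $\mu_u(I_m)\ge t/(4\ell T)\ge c/(\ell\Gamma^2)$, with $c$ independent of $c_1$.

Now let $k\ne j$ and $u\ne j$. By (5), the radial profile of $(f_k-f_j)(\cdot,u)$ is
$$\mathbf 1\{u=k\}\,\kappa\zeta\min\{1,r/\rho\}+\theta\big(\mathbf 1\{u\sim k\}\psi_{\omega(k)}-\mathbf 1\{u\sim j\}\psi_{\omega(j)}\big).$$
Among keys $u\ne j$, the law of the state depends only on the group of $u$. So the $L^2(\mu_u)$ norm $V$ of the second term depends only on $k$ and that group.

If $u\not\sim k$, the first term vanishes. If $u\sim k$, the second term has modulus $\theta$ on at least $\ell/8$ shells. This uses the distance between $\omega(k)$ and $\omega(j)$ when $k\sim j$, and the weight of $\omega(k)$ otherwise. Thus $V\ge c\theta/\Gamma\ge6\kappa\zeta$ once $c_1$ is small, and the whole profile has norm in $[5V/6,7V/6]$.

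Since $(7/5)^2<2$, in all cases
$$\mathbb E_{\mu_u}|f_k-f_j|^2\le2\,\mathbb E_{\mu_{u'}}|f_k-f_j|^2\qquad\text{whenever }u\sim u'\text{ and }u,u'\ne j.$$

Consider a sequence satisfying (1). No law can repeat, so $\mu_j$ occurs at most once. The other keys of any one group occur at most twice in total. Indeed, at a third occurrence, the two earlier terms would sum to at least the current term, contradicting (1). The length is therefore at most $2D'+1\le D$. ∎

### C.3 The Key Cannot Be Found

**Lemma C.3.** *For every learner with strong access, there is $j$ such that under $f_j$ it outputs the key $j$ with probability at most $1/2$.*

*Proof.* Let $f_0$ be the reference drift with profile $\phi(r)-\kappa\zeta\min\{1,r/\rho\}$ for every key.

The brake is at most $\kappa\min\{r,\rho\}$, while $g\ge s\min\{r,\rho\}$. Also $g=\bar g$ wherever a signature is nonzero. So $f_j-f_0=g\,v_j$ for a field $v_j$ with
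$$|v_j(x,u)|\le\mathbf 1\{u=j\}\,\kappa/s+\mathbf 1\{u\sim j\}\,\theta/\bar g.$$
For $T\ge T_0$ and every $(x,u)$, it follows that
$$\frac1{|\mathcal U|}\sum_j|v_j(x,u)|^2\le\frac{2\kappa^2}{Ms^2}+\frac{2\theta^2}{D'\bar g^2}\le\frac1{4N(T+\Delta)}.\tag{6}$$

Let $\mathbb P_j$ and $\mathbb P_0$ be the laws of the whole interaction under $f_j$ and $f_0$. Since $v_j$ is bounded, Girsanov's theorem applies to each episode. A measurement at $z$ contributes divergence at most $\Delta|v_j(z)|^2/2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac12\,\mathbb E_0\Big[\sum_{\text{episodes}}\int_0^T|v_j(x_t,u_t)|^2dt+\Delta\sum_{i=1}^N|v_j(z_i)|^2\Big].$$
By (6), the average of these divergences over $j$ is at most $1/8$. The Pinsker and Jensen inequalities then give, for the output $\hat u$,
$$\frac1{|\mathcal U|}\sum_j\mathbb P_j(\hat u=j)\le\frac1{|\mathcal U|}+\frac14\le\frac12.\qquad∎$$

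### C.4 Every Wrong Key Has a Large Gap

Let $B$ be a scalar Brownian motion, and define
$$\lambda'=\alpha+(d-2)s^2/2,\qquad G_t=\exp(\lambda't+sB_t).$$
Let $\mathcal S_t$ be the sure event if $g_0=0$, and the event $\{\min_{v\le t}G_v>1/4\}$ if $g_0>0$.

**Lemma C.4.** *Under $f_j$, every key $u\ne j$ has gap at least*
$$c\,\frac\zeta\rho\,\sup_{0\le t\le T-1}\mathbb E\big[\min\{1,\rho G_t\}\mathbf 1_{\mathcal S_t}\big].$$

*Proof.* **Step 1: ordering the radii.** Under a profile $\varphi$, the process $Y=|x|^2$ solves
$$dY=\big(2r\varphi(r)+d\,g(r)^2\big)dt+2rg(r)\,dB,\qquad r=\sqrt{Y_+}.$$
The drift is Lipschitz in $Y$, because $\varphi'$, $\varphi/r$ and $gg'/r$ are bounded. The diffusion coefficient is $\frac12$-Hölder in $Y$, because $rg(r)$ is Lipschitz in $r$.

Let $Z$ and $\tilde Z$ be the radii under the keys $j$ and $u$. Since $\varphi_{j,u}\le\varphi_{j,j}$, Lemma E.3 lets us drive them by the same $B$, with $\tilde Z\le Z$ throughout. The reward is nondecreasing in the radius, so $b^*(Z_t)-b^*(\tilde Z_t)\ge0$ always. We may therefore restrict attention to any event and any time interval. We keep only the initial radius $\rho$, which has probability $1/2$.

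**Step 2: the brake separates the radii.** While the radii lie in $(g_0/s,r_*)$, Itô's formula gives
$$d\log Z=\lambda'dt+s\,dB,\qquad d\log\tilde Z=\Big(\lambda'-\frac{\kappa\zeta}{\max\{\rho,\tilde Z\}}\Big)dt+s\,dB.\tag{7}$$
Choose a constant $t_1\le1$ with $(|\lambda'|+\kappa)t_1\le1/4$ and $\sigma^2t_1\le1/64$. By Doob's inequality, the event
$$\mathcal E=\{|\log G_t|\le1/2\text{ for all }t\le t_1\}$$
has probability at least $3/4$.

On $\mathcal E$, equation (7) keeps $Z$ in $[\rho/2,2\rho]$ and $\tilde Z$ in $[\rho/4,2\rho]$ up to time $t_1$. Consequently
$$\tilde Z_{t_1}\le e^{-\iota}Z_{t_1},\qquad\text{where }\iota=\frac{\kappa t_1\zeta}{2\rho}\le\frac18.$$

**Step 3: the separation persists.** Condition on the past at time $t_1$, on the event $\mathcal E$. Restart the clock and $G$ there, and put $z=Z_{t_1}\in[\rho/2,2\rho]$. Let $\tau$ be the exit time of $zG_t$ from $(2g_0/s,r_*)$.

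Until $\tau$, the radius under the key $j$ equals $zG_t$. Started from $e^{-\iota}z$ instead, it would equal $e^{-\iota}zG_t$. By Lemma E.3, $\tilde Z$ stays below this second process. Since $b^*=Lr$ on $[0,r_*]$, the conditional difference of returns is at least $L(1-e^{-\iota})J$, where
$$J=\mathbb E\int_0^{\tau\wedge(T-1)}zG_t\,dt.$$

It remains to bound $J$ from below. On the restarted copy of $\mathcal E$, we have $\tau>t_1$ and $G_t\ge1/2$ for $t\le t_1$. So $J\ge cz$. For $t\le T-1$, Itô's formula then gives
$$\mathbb E[zG_{t\wedge\tau}]\le z+|\lambda'+s^2/2|\,J\le CJ.$$
On $\mathcal S_t$, the process $zG$ cannot have exited through the lower endpoint by time $t$. Hence on that event
$$zG_{t\wedge\tau}\ge\min\{r_*,zG_t\}\ge c\min\{1,\rho G_t\}.$$
Combining these bounds with $1-e^{-\iota}\ge c\zeta/\rho$ proves the lemma. ∎

**Lemma C.5.** *We have $\sup_{0\le t\le T-1}\mathbb E\min\{1,\rho G_t\}\ge c\,\chi(\Phi_T(\rho))$.*

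*Proof.* Let $\tilde\Lambda(p)=p\lambda'+p^2s^2/2$. By the choice of $\alpha$ and $s$, we have $\tilde\Lambda\ge\Lambda-C/T$ on $[0,1]$.

The function $\log\mathbb E(\rho G_t)^p=p\log\rho+t\tilde\Lambda(p)$ is convex in $p$ and affine in $t$. By the minimax theorem, some $t\in[0,T-1]$ satisfies
$$\min_{p\in[0,1]}\mathbb E(\rho G_t)^p=\min_{p\in[0,1]}\rho^pe^{(T-1)\tilde\Lambda(p)_+}\ge c\,\Phi_T(\rho).$$
Apply Lemma E.4 to $\log(\rho G_t)$. ∎

*Proof of Theorem 4.5.* Take $g_0=0$, so that $\rho=\zeta$. Lemmas C.1 and C.2 give the structural claims. By Lemma C.3, under some $f_j$ the output is a wrong key with probability at least $1/2$. By Lemmas C.4 and C.5, its gap is then at least $c\chi(\Phi_T(\zeta))$. Proposition 4.3 lets us absorb $c_1$ into $c$. ∎

## D Proof of Theorem 5.1

### D.1 Upper Bound

We split off an additive part of the noise and apply the method of Elworthy and Li (1994) to that part alone.

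**Lemma D.1.** *Suppose $|g|\ge g_0$ with $0<g_0\le1$, and let $\eta$ be as in (4). For every $p\in(0,1]$,*
$$|R(f,b,\pi,q)-R(f^*,b,\pi,q)|\le CT^2e^{T\Lambda(p)_+}g_0^{p-1}\eta.$$

*Proof.* Work with the closed-loop maps. The function $g$ is continuous and never zero, so we may assume $g\ge g_0$.

Mollifying $f,f^*,g,b$ preserves all the assumptions and approximates these Lipschitz functions uniformly. The returns and $\eta$ converge under this approximation. So we may assume the functions are smooth, with bounded derivatives of every positive order.

Let $P_t$ be the semigroup for the drift $f$, and put $A=e^{T\Lambda(p)_+}$. Lemma B.1, with equal drifts and $\varrho\downarrow0$, gives
$$|P_tb(x)-P_tb(x')|\le CA|x-x'|^p\qquad(t\le T).\tag{8}$$
We claim that
$$|\nabla P_tb|\le CAg_0^{p-1}\qquad(t\le T).\tag{9}$$
For $t\le1$, Lemma B.1 with $p=1$ gives $|\nabla P_tb|\le C$, which suffices.

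For $t>1$, put $F=P_{t-1}b$, $\nu=g_0/2$ and $\tilde g=\sqrt{g^2-\nu^2}$. The function $\tilde g$ is $2\sigma$-Lipschitz. With independent Wiener processes $w,w'$, consider
$$dX=f(X)dv+\tilde g(X)dw+\nu\,dw',\qquad dY=f(Y)dv+\tilde g(Y)dw,\qquad X_0=Y_0=x.$$
The process $X$ has semigroup $P$. Let $J_v$ be the derivative of $X_v$ with respect to $x$ in a unit direction $\mathbf e$. Itô's formula and Grönwall's inequality give $\mathbb E|X_1-Y_1|^2\le C\nu^2$, and $\mathbb E|J_v|^2\le C$ for $v\le1$.

By Itô's formula,
$$F(X_1)=P_1F(x)+\int_0^1\big\langle\nabla P_{1-v}F(X_v),\ \tilde g(X_v)\,dw_v+\nu\,dw'_v\big\rangle.$$
Multiply by $I=\int_0^1\langle J_v,dw'_v\rangle$ and take expectations. The Itô isometry and the semigroup property give
$$\mathbb E[F(X_1)I]=\nu\int_0^1\mathbb E\langle\nabla P_{1-v}F(X_v),J_v\rangle\,dv=\nu\,\partial_{\mathbf e}P_1F(x).$$
The variable $Y_1$ depends only on $w$, and $\mathbb E[I\mid w]=0$. So we may replace $F(X_1)$ by $F(X_1)-F(Y_1)$ on the left. Cauchy–Schwarz and (8) then give $\nu|\partial_{\mathbf e}P_1F|\le CA\nu^p$, which proves (9).

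Finally, apply Itô's formula to $P_{t-v}b(x_v)$ along the true trajectory:
$$\mathbb Eb(x_t)-\mathbb EP_tb(x_0)=\int_0^t\mathbb E\langle\nabla P_{t-v}b,\,f^*-f\rangle(x_v)\,dv.$$
By (9), this has modulus at most $CAg_0^{p-1}T\eta$. Integrate over $t\le T$. ∎

We have $\min\{\eta^p,\eta g_0^{p-1}\}\le2\eta(\eta+g_0)^{p-1}$. So (4) and Lemma D.1 together bound the error in the return by $CT^2\Psi_T(\eta)$.

Each map $\eta\mapsto\eta(\eta+g_0)^{p-1}$ is concave, nondecreasing and zero at zero, and hence so is $\Psi_T$. The proof of Theorem 4.4 now applies with $\Psi_T$ in place of $\Phi_T$. ∎

### D.2 Lower Bound

Use the instance of Appendix C with the given $g_0$. Lemmas C.1–C.5 all apply, and it remains to handle the event $\mathcal S_t$.

For $t>0$, condition on $\log G_t=y\ge0$. The crossing formula for a Brownian bridge gives
$$\mathbb P(\mathcal S_t\mid\log G_t=y)=1-\exp\Big(-\frac{2\log4\,(y+\log4)}{s^2t}\Big)\ge\frac cT.$$
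Therefore
$$\mathbb E\min\{1,\rho G_t\}\le\rho+CT\,\mathbb E\big[\min\{1,\rho G_t\}\mathbf 1_{\mathcal S_t}\big].$$
The supremum in Lemma C.4 is at least $\rho$, its value at $t=0$. So by Lemma C.5, every wrong key has gap at least
$$\frac cT\cdot\frac\zeta\rho\,\chi(\Phi_T(\rho))\ge\frac{c\,\zeta}{T\sqrt\Gamma}\cdot\frac{\Phi_T(\rho)}\rho,$$
where we used $\Phi_T(\rho)\ge\zeta\ge e^{-C\Gamma}$.

Put $\eta=\sqrt{D/N}$. Since $\rho\le C\sqrt T(\eta+g_0)$, Proposition 4.3 gives
$$\frac{\Phi_T(\rho)}\rho\ge\frac{c}{\sqrt T}\cdot\frac{\Phi_T(\eta+g_0)}{\eta+g_0}.$$
Substituting $\zeta=c_1\Gamma^{-2}\eta$ yields a gap of at least $c\,\Gamma^{-4}\Psi_T(\eta)$. Lemma C.3 completes the proof. ∎

## E Technical Lemmas

The first lemma is the counting argument of Russo and Van Roy (2013) and Jin et al. (2021).

**Lemma E.1.** *Let $h_1,\dots,h_N$ take values in $[0,4]$ and come from a class of Eluder dimension at most $D$ at scale $1/N$, in the sense of (1). If $\sum_{i<n}\mathbb E_{\mu_i}h_n\le\beta$ for all $n$, then*
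$$\sum_n\mathbb E_{\mu_n}h_n\le1+4D+D\beta\log(4N).$$

*Proof.* Fix $\epsilon'\ge1/N$ and open $\lfloor\beta/\epsilon'\rfloor+1$ empty lists. Go through the indices $n$ with $\mathbb E_{\mu_n}h_n>\epsilon'$ in order. Append each to a list whose current members $i$ satisfy $\sum_i\mathbb E_{\mu_i}h_n\le\epsilon'$. Such a list exists, since otherwise the total would exceed $\beta$.

Every list satisfies (1), so there are at most $D(\beta/\epsilon'+1)$ such indices. Integrate this count over $\epsilon'\in[1/N,4]$, and use the count $N$ below $1/N$. ∎

**Lemma E.2** (Varshamov–Gilbert; Tsybakov, 2009, Lemma 2.9). *For $\ell\ge8$, there is a subset of $\{0,1\}^\ell$ that contains the zero word and at least $2^{\ell/8}$ other words, with all pairwise Hamming distances at least $\ell/8$.*

**Lemma E.3** (Yamada–Watanabe; Karatzas and Shreve, 1991, Propositions 5.2.13 and 5.2.18, Corollary 5.3.23). *Consider two scalar SDEs with Lipschitz drifts and a common $\frac12$-Hölder diffusion coefficient, driven by the same Brownian motion. Each has a unique strong solution. If the drifts and the initial values are ordered in the same direction, the solutions stay ordered almost surely.*

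**Lemma E.4.** *Let $W$ be Gaussian, possibly degenerate, and let $m=\min_{p\in[0,1]}\mathbb Ee^{pW}$. Then $\mathbb E\min\{1,e^W\}\ge c\,\chi(m)$ for an absolute constant $c$.*

*Proof.* Write $W\sim\mathcal N(-H,v)$. If $H\le0$, the expectation is at least $1/2$.

If $H\ge v$, exponential tilting gives
$$\mathbb E[e^W\mathbf 1\{W\le0\}]=\mathbb Ee^W\cdot\mathbb P\big(\mathcal N(v-H,v)\le0\big)\ge m/2.$$

If $0<H<v$, then $m=e^{-z^2/2}$ with $z=H/\sqrt v$. The standard Gaussian tail bound gives
$$\mathbb P(W\ge0)\ge\frac{c\,e^{-z^2/2}}{1+z}\ge c'\chi(m).\qquad∎$$
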